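\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\up}{\underline{p}}
\newcommand{\that}{\hat{\theta}_n}

\title{A Short Proof of the Asymptotic Theory for Sieve Estimation
in Generalized Bivariate Probit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic theory of Han and Lee (2019)
for sieve maximum likelihood estimation of a bivariate threshold crossing model
with a parametric copula and unknown marginals. The likelihood depends on the
unknown densities only through their integrals, which have one more derivative.
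This leaves enough room to replace the general theory of sieve estimation by two
finite partitions and a union bound. A single inequality then gives both
consistency and the convergence rate, and root-$n$ normality of smooth
functionals follows from a first-order condition. The only complexity estimate
we quote is the classical covering bound for a H\"older ball.

\medskip
\noindent\textit{Keywords:} Bivariate probit model, copula, sieve maximum
likelihood, convergence rate, asymptotic normality.

\noindent\textit{JEL Classification Numbers:} C14, C35.
\end{abstract}

\section{Introduction}

Our aim is to simplify the large sample theory for sieve maximum likelihood (ML)
estimation in a threshold crossing model with a dummy endogenous regressor. A
binary outcome $Y$ and a binary treatment $D$ are generated by
\begin{equation}\label{eq:model}
Y=\mathbf{1}[X'\beta+\delta_1D\ge\varepsilon],\qquad
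D=\mathbf{1}[X'\alpha+Z'\gamma\ge\nu],
\end{equation}
where $X$ contains covariates and $Z$ contains excluded instruments. The
dependence between $\varepsilon$ and $\nu$ is described by a one-parameter
copula, and their marginal distributions are unknown. A Gaussian copula with
normal marginals gives the bivariate probit model.

\citet[hereafter, HL19]{HL19} introduce the sieve ML estimator for this model.
Their main result is the root-$n$ normality of its smooth functionals
(Proposition 4.1), which is built on a consistency theorem and a rate theorem
(Theorems 4.1 and 4.2). Each of the three is proved separately. Consistency comes
from Theorem 3.1 of \citet{Chen07} and a uniform law of large numbers. The rate
comes from Theorem 3.2 of \citet{Chen07}, whose conditions are checked through
local variance bounds, an interpolation inequality and a bracketing entropy
integral. That theorem in turn rests on the chaining and peeling arguments of
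\citet{SW94} and \citet{CS98}. Normality is obtained by expanding the likelihood
at perturbations of the estimator, following \citet[hereafter, CFT06]{CFT06}. We
know of no other proof for this model.

We reprove all three results and make three contributions. First, we obtain
consistency and the rate from one inequality, Lemma \ref{lem:key}. If the unknown
densities have smoothness $p$, the distribution functions that enter the
likelihood have smoothness $p+1$. Union bounds over partitions of mesh $n^{-1/2}$
and $n^{-1}$ then give a stochastic error of order $n^{-(2p+1)/(2p+2)}\log n$ in
the Kullback--Leibler (KL) divergence. This bound is crude, but it is smaller than
the required $n^{-2p/(2p+1)}$. No entropy integral, peeling, interpolation or
general theorem on sieve estimators is used.

Second, we obtain normality from the first-order condition in one direction and a
single application of the mean value theorem.

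Third, several hypotheses become unnecessary. The sieve need not be linear or
nested, and its dimension plays no role in the stochastic error. Normality does
not require the KL divergence to dominate the squared $L^2$ distance between the
densities, a condition of HL19 that fails in simple examples. A few conditions
are used in the proofs of HL19 without appearing in their statements. We make
these explicit as they arise.

The tools have a long history. Union bounds for powers of likelihood ratios
appear in \citet{BC91}, \citet{WS95} and \citet{Zhang06}, and our pair of
partitions is a chaining argument with a single link. The logarithmic loss in
comparing moments of an unbounded log-likelihood ratio with the KL divergence is
familiar from \citet{WS95}. \citet{Kaji26} gives sharp comparisons of this kind
and derives sieve ML rates from a bracketing integral. Closest to our lemma is the
KL oracle inequality of \citet{BM26}, who also exploit the gain of a derivative,
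in a diffusion model. They use one net, truncation and Bernstein's inequality,
which gives a stochastic error of order $k(\log n)^2/n$ for a sieve of dimension
$k$. Here that would miss the rate of HL19 by a logarithmic factor, and the second
partition avoids the loss. Within its cells we use a self-normalized exponential
bound of the type studied by \citet{BT08} and \citet{Delyon09}. The Riesz
representer approach to normality is that of \citet{Shen97} and CFT06. Its
first-order version is also well known; see, e.g., \citet{LBKL25}.

Section \ref{sec:id} recalls identification, and Section \ref{sec:est} defines
the estimator. Section \ref{sec:asy} states the results, and Section
\ref{sec:con} concludes. Appendix \ref{app:proofs} contains the proofs, and
Appendix \ref{app:hl} derives our technical conditions from those of HL19. We
write HL-$j$ for Assumption $j$ in the March 2019 version of HL19.

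\section{Identification}\label{sec:id}

In model \eqref{eq:model}, let $(\varepsilon,\nu)$ be independent of $(X,Z)$,
with distribution function $C(F_\varepsilon(\cdot),F_\nu(\cdot);\rho)$ for a known
family of copulas $C$. There are no intercepts, and the first coordinates of
$\alpha$ and $\beta$ equal one. The vector $\psi$ collects the free coordinates of
$(\alpha,\beta,\delta_1,\gamma,\rho)$. With
$r_d\equiv F_\varepsilon(X'\beta+\delta_1d)$ and $s\equiv F_\nu(X'\alpha+Z'\gamma)$,
the probabilities $p_{yd}\equiv\Pr[Y=y,D=d\mid X,Z]$ are
\begin{equation}\label{eq:cells}
\begin{aligned}
p_{11}&=C(r_1,s;\rho), & p_{10}&=r_0-C(r_0,s;\rho),\\
p_{01}&=s-C(r_1,s;\rho), & p_{00}&=1-r_0-s+C(r_0,s;\rho).
\end{aligned}
\end{equation}

\citet{HV17} show that these probabilities identify the model when the copula is
stochastically ordered in $\rho$, the instruments are relevant, and rank and
support conditions hold. HL19 import this result through HL-1 to HL-5 and HL-7;
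see their Theorem 2.3. Since we use nothing beyond its conclusion, we take
identification itself as a hypothesis, in Assumption \ref{as:id}(i).

\section{Sieve ML Estimation}\label{sec:est}

Fix a strictly increasing, differentiable distribution function $G$. For
$j\in\{\varepsilon,\nu\}$, write $F_j=H_j\circ G$, where $H_j(t)\equiv\int_0^th_j$
for a density $h_j$ on $[0,1]$. The parameter is
$\theta\equiv(\psi,h_\varepsilon,h_\nu)$, and its true value is $\theta_0$.

Let $p>1/2$, and write $p=i+\zeta$ with $i$ an integer and $\zeta\in(0,1]$. The
H\"older ball $\Lambda_R^p$ consists of the functions $q$ on $[0,1]$ for which
$\max_{j\le i}\|q^{(j)}\|_\infty$ plus the $\zeta$-H\"older constant of $q^{(i)}$
is at most $R$. Define
\[
\mathcal{H}\equiv\Big\{q^2:q\in\Lambda_R^p,\ \int_0^1q^2=1\Big\},\qquad
\Theta\equiv\Psi\times\mathcal{H}\times\mathcal{H},\qquad
\Theta_n\equiv\Psi\times\mathcal{H}_n\times\mathcal{H}_n .
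\]
Here $\Psi$ is compact and convex with $\psi_0$ in its interior, and
$\mathcal{H}_n$ is any nonempty subset of $\mathcal{H}$ that is closed in the
sup-norm. In HL19, $\mathcal{H}_n$ is the intersection of $\mathcal{H}$ with the
span of $k_n$ basis functions. For $v=(v_\psi,v_\varepsilon,v_\nu)$, put
\[
\|v\|_c\equiv|v_\psi|+\|v_\varepsilon\|_\infty+\|v_\nu\|_\infty,\qquad
\|v\|_2\equiv|v_\psi|+\|v_\varepsilon\|_{L^2}+\|v_\nu\|_{L^2}.
\]
By the Arzel\`a--Ascoli theorem, $\Theta$ and $\Theta_n$ are compact under
$\|\cdot\|_c$.

Let $P$ denote expectation over $W\equiv(Y,D,X,Z)$, let $P_n$ be the sample
average, and let $\mu_n\equiv P_n-P$. Write $l_\theta(W)\equiv\log p_{YD}(\theta)$
and $l_0\equiv l_{\theta_0}$. The sieve ML estimator $\that$ is a measurable
maximizer of $P_nl_\theta$ over $\Theta_n$. The KL divergence and the
approximation error of the sieve are
\[
K(\theta)\equiv P(l_0-l_\theta),\qquad
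a_n\equiv\max_{j\in\{\varepsilon,\nu\}}\ \min_{h\in\mathcal{H}_n}\|h-h_{j0}\|_\infty .
\]

\section{Asymptotic Theory for the Sieve ML Estimator}\label{sec:asy}

\subsection{Consistency}

\begin{assumption}\label{as:data}
(i) $W_1,\dots,W_n$ are i.i.d.\ from the model at $\theta_0\in\Theta$, and
$E[|X|^2+|Z|^2]<\infty$; (ii) there is $\up=\up(X,Z)>0$ with $E[\up^{-2}]<\infty$
such that $p_{yd}(\theta)\ge\up$ for all $\theta\in\Theta$ and all $y,d$.
\end{assumption}

\begin{assumption}\label{as:lip}
The derivatives $G'$ and $\partial C/\partial\rho$ are bounded.
\end{assumption}

\begin{assumption}\label{as:id}
(i) If $\theta\in\Theta$ and $p_{yd}(\theta)=p_{yd}(\theta_0)$ a.s.\ for all
$y,d$, then $\theta=\theta_0$; (ii) $a_n\to0$.
\end{assumption}

Apart from identification, these conditions are contained in the setting of HL19
and in HL-8 to HL-13, once two misprints are corrected. The constraint $\int q=1$
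in HL-11 should read $\int q^2=1$. Also, HL19 describe $G'$ as bounded away from
zero, which is impossible for a distribution function on $\mathbb{R}$. Their proof
uses that $G'$ is bounded above.

The following lemma carries all of the uniformity in $\theta$ that is needed for
consistency and the rate.

\begin{lemma}\label{lem:key}
Let $b_n\equiv n^{-(2p+1)/(2p+2)}\log n$. Under Assumptions \ref{as:data} and
\ref{as:lip},
\[
\sup_{\theta\in\Theta}\Big\{\mu_n(l_\theta-l_0)-\tfrac12K(\theta)\Big\}=O_p(b_n).
\]
\end{lemma}

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{as:data}--\ref{as:id}, $K(\that)=O_p(b_n+a_n^2)$ and
$\|\that-\theta_0\|_c\overset{p}{\to}0$.
\end{theorem}

\subsection{Convergence Rates}

The bound on $K(\that)$ transfers to any seminorm $N$ that the KL divergence
controls.

\begin{assumption}\label{as:curv}
(i) $a_n=O(k_n^{-p})$; (ii) there are a constant $B$ and a
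$\|\cdot\|_c$-neighborhood of $\theta_0$ such that, for all large $n$,
$N(\theta-\theta_0)^2\le BK(\theta)$ for every $\theta\in\Theta_n$ in that
neighborhood.
\end{assumption}

Part (i) is the standard approximation rate, which HL19 invoke in their proof.
With $N=\|\cdot\|_2$, part (ii) is one of the two inequalities in HL-17, and the
next result is their Theorem 4.2.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:data}--\ref{as:curv},
$N(\that-\theta_0)=O_p(\max\{\sqrt{k_n/n},\,k_n^{-p}\})$. In particular, if
$k_n\propto n^{1/(2p+1)}$, then $N(\that-\theta_0)=O_p(\tau_n)$, where
$\tau_n\equiv n^{-p/(2p+1)}$.
\end{theorem}

The choice $N=\|\cdot\|_2$ is restrictive. Take $R>1$,
$h_{\varepsilon0}=h_{\nu0}=1$ and the cosine sieve. For each integer $j\ge1$ and
small $t$, the point $\theta=(\psi_0,\,1+t\cos(2\pi j\,\cdot),\,1)$ eventually
belongs to $\Theta_n$. It has $\|\theta-\theta_0\|_2^2=t^2/2$, whereas
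\eqref{eq:chi} below bounds $K(\theta)$ by a constant times $t^2/j^2$. Hence no
$B$ exists. For this reason we prove normality with a weaker seminorm.

\subsection{Asymptotic Normality of Smooth Functionals}

Let $\mathbb{V}$ be the linear span of $\Theta-\theta_0$. For $u,v\in\mathbb{V}$,
let $\dot l_\theta[v]$ and $\ddot l_\theta[u,v]$ be the first and second
derivatives of $l_\theta$. As in HL19, the assumptions below presuppose that these
derivatives exist where they appear, that they can be taken under the expectation,
and that $\dot l_0[v]$ is square integrable. Define the Fisher inner product, its
norm, and a slightly stronger seminorm by
\[
\langle u,v\rangle\equiv P(\dot l_0[u]\,\dot l_0[v]),\qquad
\|v\|^2\equiv\langle v,v\rangle,\qquad
\|v\|_*\equiv\|v\|+|v_\psi| .
\]

\begin{assumption}\label{as:T}
For the functional $T:\Theta\to\mathbb{R}$, there are a $\|\cdot\|$-bounded linear
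map $T'$ on $\mathbb{V}$ and $w>1+1/(2p)$ such that
$T(\theta)-T(\theta_0)-T'[\theta-\theta_0]=O(\|\theta-\theta_0\|^w)$ for
$\theta\in\Theta$ with $\|\theta-\theta_0\|$ small.
\end{assumption}

Let $v^*$ be the Riesz representer of $T'$ in the completion of $\mathbb{V}$, so
that $T'[v]=\langle v,v^*\rangle$ and $\|v^*\|=\|T'\|$. The score $\dot l_0[v^*]$
is defined as an $L^2(P)$ limit. Let
$\mathcal{B}_n(M)\equiv\{\theta\in\Theta_n:\|\theta-\theta_0\|_*\le M\tau_n\}$.

\begin{assumption}\label{as:riesz}
There are $v_n\in\mathbb{V}$ such that (i) $\|v_n-v^*\|=o(n^{-1/4})$ and
$|v_{n,\psi}|=O(1)$; (ii) with probability tending to one,
$\that+tv_n\in\Theta_n$ for all $t$ in some neighborhood of zero.
\end{assumption}

\begin{assumption}\label{as:second}
For every $M$: (i) uniformly over $u,v\in\mathbb{V}$ and over $\tilde\theta$ on
the segments from $\theta_0$ to points of $\mathcal{B}_n(M)$,
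\[
\big|P(\ddot l_{\tilde\theta}-\ddot l_0)[u,v]\big|
\le o(n^{-1/2}\tau_n^{-1})\,\|u\|_*\|v\|_*;
\]
(ii) $\sup_{\theta\in\mathcal{B}_n(M)}|\mu_n(\dot l_\theta-\dot l_0)[v_n]|=o_p(n^{-1/2})$.
\end{assumption}

Assumption \ref{as:T} follows from HL-15. Appendix \ref{app:hl} derives
Assumptions \ref{as:riesz}(i) and \ref{as:second}, and Assumption
\ref{as:curv}(ii) for $N=\|\cdot\|_*$, from HL-16 to HL-19.

Assumption \ref{as:riesz}(ii) is not listed in HL19, and we do not derive it from
their list. It is, however, part of their proof. That proof starts from the
inequality $P_nl_{\that}\ge P_nl_{\that\pm\zeta_nv_n}$ for a small $\zeta_n>0$, and
it treats the intermediate points as elements of $\Theta_n$. Some condition must
exclude boundary effects: if $\theta_0$ minimizes $T$ over $\Theta$, then
$T(\that)-T(\theta_0)$ is never negative.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:data}--\ref{as:second} hold with $N=\|\cdot\|_*$ and
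$k_n\propto n^{1/(2p+1)}$. Then
\[
\sqrt n\,\big(T(\that)-T(\theta_0)\big)\overset{d}{\to}\mathcal{N}(0,\|T'\|^2).
\]
Even without Assumption \ref{as:riesz}(ii),
\begin{equation}\label{eq:expansion}
T(\that)-T(\theta_0)=P_n\dot l_0[v^*]-P_n\dot l_{\that}[v_n]+o_p(n^{-1/2}).
\end{equation}
\end{proposition}

Expansion \eqref{eq:expansion} shows the exact role of Assumption
\ref{as:riesz}(ii). The estimator is asymptotically linear with influence function
$\dot l_0[v^*]$ if and only if $P_n\dot l_{\that}[v_n]=o_p(n^{-1/2})$.

\subsubsection{Example 1: The Finite-Dimensional Parameter}

Let $\mathcal{S}$ be the residual from the $L^2(P)$ projection of the score for
$\psi$ on the closure of the scores for $(h_\varepsilon,h_\nu)$, and let
$\mathcal{I}_*\equiv P(\mathcal{S}\mathcal{S}')$. The next result is Theorem 4.3
of HL19.

\begin{theorem}\label{thm:psi}
Suppose that $\mathcal{I}_*$ is nonsingular and that, for each vector $\omega$,
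the conditions of Proposition \ref{prop:main} other than Assumption \ref{as:T}
hold for $T(\theta)=\omega'\psi$. Then
$\sqrt n(\hat\psi_n-\psi_0)\overset{d}{\to}\mathcal{N}(0,\mathcal{I}_*^{-1})$.
\end{theorem}

\subsubsection{Example 2: The Conditional Average Treatment Effect}

With $T(\theta)=F_\varepsilon(x'\beta+\delta_1)-F_\varepsilon(x'\beta)$,
Proposition \ref{prop:main} gives the normal limit in Theorem 4.5 of HL19. Here,
as there, the smoothness of this functional in the Fisher norm is a hypothesis.

\section{Conclusions}\label{sec:con}

We have proved consistency, the convergence rate and root-$n$ normality for the
sieve ML estimator without using the general theory of sieves. The extra
smoothness of the distribution functions reduces the first two results to union
bounds, and the third then follows from a first-order condition. As in HL19,
Assumptions \ref{as:curv}--\ref{as:second} are high-level conditions. Verifying
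them for particular copulas, sieves and functionals is a separate problem, as is
the estimation of the asymptotic variance.

\appendix

\section{Proofs of Results in Section \ref{sec:asy}}\label{app:proofs}

\subsection{Preliminaries}

Throughout, $c$ is a constant that does not depend on $n$ or $\theta$. Let
$d_H(\theta,\tilde\theta)\equiv\max_j\|H_j-\tilde H_j\|_\infty$, which is at most
$\|\theta-\tilde\theta\|_c$. A copula is $1$-Lipschitz in each of its two
arguments, and $F_j'\le R^2\sup G'$. Hence \eqref{eq:cells} and Assumption
\ref{as:lip} give
\begin{equation}\label{eq:lipp}
|p_{yd}(\theta)-p_{yd}(\tilde\theta)|
\le c\big\{(1+|X|+|Z|)\,|\psi-\tilde\psi|+d_H(\theta,\tilde\theta)\big\}.
\end{equation}
Since the logarithm is $\up^{-1}$-Lipschitz on $[\up,1]$,
\begin{equation}\label{eq:lipl}
|l_\theta-l_{\tilde\theta}|
\le c\big\{U|\psi-\tilde\psi|+\up^{-1}d_H(\theta,\tilde\theta)\big\},
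\qquad U\equiv(1+|X|+|Z|)/\up .
\end{equation}
By the Cauchy--Schwarz inequality, $PU<\infty$. We also use three facts.

\begin{itemize}
\item[(F1)] For $0<\eta\le1$, the class $\mathcal{H}$ can be partitioned into at
most $\exp(c\eta^{-1/(p+1)})$ sets, on each of which the integrals $H$ differ by at
most $\eta$ in the sup-norm. Indeed, by Leibniz's rule these integrals lie in a
fixed ball $\Lambda_{R'}^{p+1}$. By the Kolmogorov--Tikhomirov bound
\citep[Theorem 2.7.1]{VW96}, such a ball is covered by $\exp(c\eta^{-1/(p+1)})$
sets of sup-norm diameter $\eta$.

\item[(F2)] If $Ee^{\xi_j}\le c$ for $j=1,\dots,J$, then
$\max_j\xi_j\le\log J+O_p(1)$. Indeed, Markov's inequality and the union bound give
$\Pr[\max_j\xi_j>\log J+t]\le ce^{-t}$.

\item[(F3)] Let $\kappa(x)\equiv e^x-1-x$. Then $\kappa(x)\le x^2$ for $|x|\le1$,
and for all real $x$,
\[
x^2\le(2+|x|)\,\kappa(x),\qquad e^{x-x^2/2}\le1+x+x^2/2 .
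\]
The power series of $\kappa$ gives the first bound, and the second for $x\ge0$.
For $x=-t<0$, the second reads $(2+t)e^{-t}+t-2\ge0$. This function vanishes at
zero and has derivative $1-(1+t)e^{-t}\ge0$. For the third, the derivative of
$\log(1+x+x^2/2)-x+x^2/2$ is $x(2+x+x^2)/(2+2x+x^2)$, which has the sign of $x$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:key}}

Put $m\equiv n^{1/(2p+2)}$, so that $b_n=m\log n/n$.

\medskip\noindent\textit{Step 1: Two partitions.}
Take a grid of mesh $1/n$ in $\Psi$, and take one density from each set in (F1)
with $\eta=1/n$. Their product is a finite set $\Theta^\circ\subseteq\Theta$ with
$\log|\Theta^\circ|\le cm^2$. By \eqref{eq:lipl}, moving any $\theta$ to a nearby
point of $\Theta^\circ$ changes $\mu_n(l_\theta-l_0)-K(\theta)/2$ by at most
$c(P_nU+PU)/n=O_p(1/n)$. It therefore suffices to consider $\theta\in\Theta^\circ$.

By (F1) with $\eta=n^{-1/2}$, we can divide $\Theta^\circ$ into at most $e^{cm}$
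cells, in each of which $\psi$ is constant and $d_H\le n^{-1/2}$. In each cell,
fix a point that minimizes $K$, and let $\bar\theta$ be this point for the cell
containing $\theta$. Since $K(\bar\theta)\le K(\theta)$,
\begin{equation}\label{eq:split}
\mu_n(l_\theta-l_0)-\tfrac12K(\theta)
\le\Big\{\mu_n(l_{\bar\theta}-l_0)-\tfrac12K(\bar\theta)\Big\}
+\mu_n(l_\theta-l_{\bar\theta}).
\end{equation}

\noindent\textit{Step 2: Across cells.}
Let $\lambda\equiv1/(4+2\log n)$. For all real $x$,
\begin{equation}\label{eq:tilt}
\kappa(\lambda x)\le\tfrac{\lambda}{2}\,\kappa(x)+e^{2|x|}/n .
\end{equation}
Indeed, if $|x|\le\log n$, then (F3) gives
$\kappa(\lambda x)\le\lambda^2x^2\le\lambda^2(2+\log n)\kappa(x)=\lambda\kappa(x)/2$.
Otherwise, $\kappa(\lambda x)\le e^{|x|}\le e^{2|x|}/n$.

Apply this to $x=l_{\bar\theta}-l_0$. We have $e^{|x|}\le\up^{-1}$, and $Pe^x=1$
because $e^x$ is a likelihood ratio. Thus $P\kappa(x)=-Px=K(\bar\theta)$, and
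\eqref{eq:tilt} gives
\[
Pe^{\lambda x}=1-\lambda K(\bar\theta)+P\kappa(\lambda x)
\le\exp\big\{-\tfrac{\lambda}{2}K(\bar\theta)+c/n\big\}.
\]
Since $P_nx=\mu_nx-K(\bar\theta)$, independence yields
$E\exp(n\lambda\{\mu_nx-K(\bar\theta)/2\})\le e^c$. By (F2) applied to the cells,
the first term on the right of \eqref{eq:split} is uniformly at most
$(cm+O_p(1))/(n\lambda)=O_p(b_n)$.

\medskip\noindent\textit{Step 3: Within cells.}
Let $y\equiv m(l_\theta-l_{\bar\theta})$. By \eqref{eq:lipl},
$y^2\le cm^2/(n\up^2)$. By (F3), $Pe^{y-y^2/2}\le\exp(Py+Py^2/2)$, so independence
yields
\[
E\exp\Big(n\big\{\mu_ny-\tfrac12(P_n+P)y^2\big\}\Big)\le1 .
\]
By (F2) applied to the points of $\Theta^\circ$, uniformly in $\theta$,
\[
\mu_ny\le\frac{cm^2}{n}\,(P_n+P)\up^{-2}+\frac{cm^2+O_p(1)}{n}=O_p(m^2/n).
\]
Dividing by $m$ bounds the second term on the right of \eqref{eq:split} by
$O_p(m/n)$. Finally, the supremum in the lemma is nonnegative, as $\theta=\theta_0$
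shows. \qed

\subsection{Proof of Theorem \ref{thm:cons}}

If $\theta\in\Theta$ has $\psi=\psi_0$, then $\log t\le t-1$, \eqref{eq:lipp} and
\eqref{eq:lipl} give
\begin{equation}\label{eq:chi}
K(\theta)\le E\sum_{y,d}\frac{\{p_{yd}(\theta_0)-p_{yd}(\theta)\}^2}{p_{yd}(\theta)}
\le c\,d_H(\theta,\theta_0)^2,\qquad
P(l_\theta-l_0)^2\le c\,d_H(\theta,\theta_0)^2 .
\end{equation}
Choose such a point $\theta_n\in\Theta_n$ with $d_H(\theta_n,\theta_0)\le a_n$. By
Chebyshev's inequality,
$P_n(l_0-l_{\theta_n})=O_p(a_n^2+a_n/\sqrt n)=O_p(a_n^2+1/n)$. Lemma \ref{lem:key}
and $P_nl_{\that}\ge P_nl_{\theta_n}$ now give
\[
K(\that)=\mu_n(l_{\that}-l_0)+P_n(l_0-l_{\that})
\le\tfrac12K(\that)+O_p(b_n+a_n^2),
\]
which is the first claim.

By \eqref{eq:lipl}, $K$ is continuous on the compact set $\Theta$. Since
$K(\theta)=P\kappa(l_\theta-l_0)$, Assumption \ref{as:id}(i) makes it positive
except at $\theta_0$. It is therefore bounded away from zero outside each
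neighborhood of $\theta_0$, and $K(\that)\overset{p}{\to}0$ implies consistency.
\qed

\subsection{Proof of Theorem \ref{thm:rate}}

By consistency and Assumption \ref{as:curv}, with probability tending to one,
$N(\that-\theta_0)^2\le BK(\that)=O_p(b_n+k_n^{-2p})$. Since $1/(2p+2)<1/(2p+1)$,
we have $b_n=o(\tau_n^2)$. Moreover, $\tau_n^2\le\max\{k_n/n,\,k_n^{-2p}\}$ for
every $k_n$, with equality at $k_n=n^{1/(2p+1)}$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

Let $\Delta\equiv\that-\theta_0$. By Theorem \ref{thm:rate},
$\|\Delta\|_*=O_p(\tau_n)$, and by Assumption \ref{as:riesz}(i),
$\|v_n\|_*=O(1)$. Differentiating $\sum_{y,d}p_{yd}(\theta)=1$ once and twice gives
$P\dot l_0[v]=0$ and $P\ddot l_0[u,v]=-\langle u,v\rangle$.

For $\theta\in\mathcal{B}_n(M)$, the mean value theorem gives a point
$\tilde\theta$ between $\theta_0$ and $\theta$ such that
\[
P\dot l_\theta[v_n]=P\ddot l_{\tilde\theta}[\theta-\theta_0,v_n]
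=-\langle\theta-\theta_0,v_n\rangle+o(n^{-1/2}),
\]
where the remainder is uniform in $\theta$ by Assumption \ref{as:second}(i). For
large $M$, the estimator lies in $\mathcal{B}_n(M)$ with probability as close to
one as we wish. Adding Assumption \ref{as:second}(ii), we obtain
\[
P_n\dot l_{\that}[v_n]=P_n\dot l_0[v_n]-\langle\Delta,v_n\rangle+o_p(n^{-1/2}).
\]
On the right we may replace $v_n$ by $v^*$. Indeed, $\sqrt nP_n\dot l_0[v_n-v^*]$
has mean zero and variance $\|v_n-v^*\|^2\to0$, while
$|\langle\Delta,v_n-v^*\rangle|=o_p(\tau_nn^{-1/4})=o_p(n^{-1/2})$ because $p>1/2$.
Next, $w>1+1/(2p)$ means that $\tau_n^w=o(n^{-1/2})$, so Assumption \ref{as:T}
gives $T(\that)-T(\theta_0)=\langle\Delta,v^*\rangle+o_p(n^{-1/2})$. This proves
\eqref{eq:expansion}.

Under Assumption \ref{as:riesz}(ii), with probability tending to one, the function
$t\mapsto P_nl_{\that+tv_n}$ has an interior maximum at zero, so
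$P_n\dot l_{\that}[v_n]=0$. The central limit theorem for $\dot l_0[v^*]$, which has
mean zero and variance $\|v^*\|^2=\|T'\|^2$, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:psi}}

For a given $v_\psi$, the infimum of $\|v\|^2$ over $(v_\varepsilon,v_\nu)$ is
$v_\psi'\mathcal{I}_*v_\psi$, by the definition of $\mathcal{S}$. The linear
functional $T(\theta)=\omega'\psi$ therefore has
\[
\|T'\|^2=\sup_{v_\psi\ne0}\frac{(\omega'v_\psi)^2}{v_\psi'\mathcal{I}_*v_\psi}
=\omega'\mathcal{I}_*^{-1}\omega,
\]
and it satisfies Assumption \ref{as:T} with zero remainder. Proposition
\ref{prop:main} and the Cram\'er--Wold device give the result. \qed

\section{Relation to the Assumptions of Han and Lee (2019)}\label{app:hl}

\noindent\textit{Assumption \ref{as:curv}(ii) with $N=\|\cdot\|_*$.}
HL-17 gives the inequality for $\|\cdot\|_2$, so it suffices to show that
$\|v\|_*\le c\|v\|_2$. This is automatic for the finite-dimensional component. If
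$v_\psi=0$, then $|\int_0^tv_j|\le\|v_j\|_{L^2}$ and \eqref{eq:cells} give
$|\dot l_0[v]|\le c\|v\|_2/\up$, and $\up^{-1}$ is square integrable.

\medskip\noindent\textit{Assumptions \ref{as:riesz}(i) and \ref{as:second}(ii).}
HL-16 supplies $v_n\in\Theta_n-\theta_0$ with $\|v_n-v^*\|=o(n^{-1/4})$, and
$v_{n,\psi}$ is bounded because $\Psi$ is compact. HL-19 is the bound in Assumption
\ref{as:second}(ii), stated separately for the coordinates of $\psi$ and for the
directions $v_{n,\varepsilon}$ and $v_{n,\nu}$. Linearity gives the bound for $v_n$.

\medskip\noindent\textit{Assumption \ref{as:second}(i).}
We read HL-18 as it is applied in the proof of HL19, that is, at points
$\tilde\theta$ between $\theta_0$ and the sieve elements within Fisher distance
$O(\tau_n)$ of $\theta_0$. Let $\Gamma\equiv P(\ddot l_{\tilde\theta}-\ddot l_0)$.
HL-18 supplies $\xi_1,\xi_2>0$ with $\tau_n^{3-2\xi_1-\xi_2}=o(1/n)$, together with
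bounds on the $\psi\psi$, $\psi h$ and $hh$ blocks of $\Gamma$. For
$\|v\|_*\le\tau_n$, these three bounds add up to
\[
|\Gamma[v,v]|\le c\,\tau_n^{1-\xi_2}
\big(\tau_n^2+\tau_n^{2-\xi_1}+\tau_n^{2-2\xi_1}\big)=o(1/n).
\]
Rescaling and polarization give
$|\Gamma[u,v]|\le o(n^{-1}\tau_n^{-2})\|u\|_*\|v\|_*$. Since $\sqrt n\,\tau_n\ge1$,
this implies Assumption \ref{as:second}(i).

\end{document}
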